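# A Square-Root Law for Softmax Policy Mirror Ascent with Compatible Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy mirror ascent (`SPMA`) multiplies the current policy by $1+\eta A^\pi$ and fits the result by softmax classification. Asad et al. (2025) proposed it as an alternative to natural policy gradient (`NPG`) that dispenses with compatible function approximation. We ask what `SPMA` does when the features are compatible after all, so that every action-value function is linear in them. With $K$ actions and effective horizon $H$, `NPG` then needs $\mathrm{poly}(H,\ln K,1/\epsilon)$ iterations. We prove that `SPMA` can be exponentially slower, even with exact advantages, exact fitting and the best step-size schedule. For bandits, its worst-case complexity is $\Theta(\sqrt K)$, and the critical step-size for global convergence is $\Theta(1/\sqrt K)$. For MDPs with an exploratory initial distribution, the complexity is $K^{(1/2+o(1))H}$, and four states suffice for the lower bound. For arbitrary initial distributions, it is $(1/\epsilon)^{\frac12H\ln K+O(\ln K)}$. The MDP upper bounds follow from a guarantee for general function approximation that needs no exploration, concentrability or gap assumption.

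## 1 INTRODUCTION

Many policy optimization methods alternate between improving the policy and projecting it back onto a parametric class (Ghosh et al., 2020). `NPG` (Kakade, 2001) improves the policy with the factor $\exp(\eta A^\pi)$. `SPMA` (Vaswani et al., 2021; Asad et al., 2025) uses the factor $1+\eta A^\pi$, and for log-linear policies its projection is a convex classification problem. Asad et al. (2025) bound its error in terms of a bias, which measures how well the class fits the improved policy. The bound resembles those for `NPG` with compatible function approximation (Agarwal et al., 2021; Yuan et al., 2023).

However, the two notions of bias differ. The bias of `NPG` vanishes when action values are linear in the features, as in linear bandits and linear MDPs. The bias of `SPMA` does not, since $\ln(1+\eta A^\pi)$ is nonlinear in $A^\pi$. It is only of order $\eta^4$, so one might expect it to be harmless. This suggests a basic question: *does `SPMA` solve the problems on which compatible function approximation is exact, and how many iterations does it take?*

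The answer is a square-root law. In the worst case, the step-size cannot exceed the square root of the probability with which the policy reaches and plays an optimal action. Larger steps allow the projection to remove that action faster than the improvement step restores it. We establish this law through the following contributions.

**Contribution 1**: In Section 3.1, we consider bandits with linear rewards. `SPMA` converges globally if $\eta\le 1/(40\sqrt K)$. On a two-dimensional instance, it stays suboptimal forever if $\eta\ge C/\sqrt K$. At any small fixed accuracy, the best schedule takes $\Theta(\sqrt K)$ iterations. The lower bound also covers reward-weighted likelihood training with binary rewards.

**Contribution 2**: In Section 3.2, we determine the leading term in the exponent of the complexity for MDPs. The complexity is $K^{(1/2+o(1))H}$ with an exploratory initial distribution and $(1/\epsilon)^{\frac12H\ln K+O(\ln K)}$ without one. Both lower bounds hold for every admissible schedule, on instances where `NPG` and tabular `SPMA` need polynomially many iterations.

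**Contribution 3**: In Section 4, we analyze `SPMA` for an arbitrary policy class, assuming only that the on-policy classification loss is at most $\epsilon_{\rm fit}$. We obtain suboptimality $\tilde O(\epsilon_{\rm fit}^{1/(H\ln K+7)})$, independently of the number of states. The exponent is asymptotically optimal as $H\to\infty$.

## 2 PROBLEM FORMULATION

We work with a finite discounted MDP with $K\ge2$ actions, rewards in $[0,1]$, initial distribution $\rho$ and discount factor $\gamma\in[0,1)$. Set $H:=1/(1-\gamma)$. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions, and $d^\pi$ for the normalized discounted state occupancy started from $\rho$. The objective is $J(\pi):=\mathbb E_{s\sim\rho}V^\pi(s)$, and $\pi^*$ is a deterministic policy that is optimal in every state. A policy is $\epsilon$-optimal if $J(\pi^*)-J(\pi)\le\epsilon$. A bandit has one state and $\gamma=0$.

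Given features $X(s,a)\in\mathbb R^d$, the log-linear policies are $\pi_\theta(a|s)\propto\exp\langle X(s,a),\theta\rangle$. A subscript $t$ on $V,Q,A,d$ refers to $\pi_t:=\pi_{\theta_t}$. Starting from $\theta_0=0$, `SPMA` forms the *labels*

$$\hat\pi_t(a|s):=\pi_t(a|s)\,\big(1+\eta_tA_t(s,a)\big) \tag{1}$$

and fits them:

$$\theta_{t+1}\in\arg\min_\theta\ \ell_t(\theta),\qquad \ell_t(\theta):=\sum_sd_t(s)\,\mathrm{KL}\big(\hat\pi_t(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big). \tag{2}$$

This is Algorithm 1 of Asad et al. (2025), with its ideal surrogate minimized exactly. We call a schedule *admissible* if $\eta_t\in(0,1-\gamma]$ for all $t$, which is the range considered there. The labels then have full support. Hence the minimum exists, and it determines $\pi_{t+1}$ on all reachable states.

**Assumption 1.** *Compatible features*: For every policy $\pi$ there are $w\in\mathbb R^d$ and a function $v$ such that $Q^\pi(s,a)=\langle X(s,a),w\rangle+v(s)$ for all $(s,a)$.

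Under Assumption 1, the policy proportional to $\pi_t\exp(\eta A_t)$ is log-linear. Therefore exact `NPG` and exact `MDPO` (Tomar et al., 2020) reproduce the tabular `NPG` iterates. By Agarwal et al. (2021), these satisfy

$$J(\pi^*)-J(\pi_T)\le \frac{H\ln K}{\eta T}+\frac{H^2}{T} \tag{3}$$

for every $\rho$ and every $\eta>0$. We use (3) only as a benchmark.

## 3 SOFTMAX POLICY MIRROR ASCENT: COMPATIBLE FEATURES

We begin by bounding the bias. The following lemma is proved in Appendix A.

**Lemma 1.** *Under Assumption 1, every admissible step satisfies*

$$\ell_t(\theta_{t+1})\le\eta_t^4\,\mathbb E_{s\sim d_t,\,a\sim\pi_t}\big[A_t(s,a)^4\big]\le(\eta_tH)^4.$$

The lemma indicates where the square root comes from. The KL divergence dominates the squared Hellinger distance, so in a bandit the projection changes the square root of each probability by at most $\eta^2$. For a good action with probability $q$, the labels increase $\sqrt q$ by about $\eta\sqrt q$. The gain therefore dominates when $\eta\lesssim\sqrt q$.

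Our lower bounds show that a loss of order $\eta^2$ does occur. The classifier fits the curvature of $\ln(1+\eta A)$ on frequent actions, using a feature that also controls a rare optimal action.

### 3.1 Bandit Setting

**Theorem 1.** *Consider a $K$-armed bandit satisfying Assumption 1.*

*(i) With a constant step-size $\eta\le1/(40\sqrt K)$, for all $T\ge1$,*

$$J(\pi^*)-J(\pi_T)\le\frac{2\ln(4K)}{\eta T}.$$

*(ii) For every $\epsilon\in(0,1)$, an admissible schedule depending only on $K$ and $\epsilon$ makes $\pi_T$ $\epsilon$-optimal for all $T\ge72\sqrt K/\epsilon^2$.*

The proof is in Appendix A. Part (i) has no error floor, although the bias can be positive at every iteration. It does not depend on the reward gaps or on the dimension or conditioning of the features. The next theorem, proved in Appendix C, shows that the factor $\sqrt K$ is necessary in both parts.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. For every sufficiently large $K$ divisible by 3, there is a $K$-armed bandit with $d=2$ and rewards in $[5/8,1]$, satisfying Assumption 1, on which every schedule with $\eta_t\in(0,2]$ has*

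$$J(\pi^*)-J(\pi_t)\ge1/32\qquad\text{for all }t\le c\sqrt K.$$

*If also $\inf_t\eta_t\ge C/\sqrt K$, the inequality holds for all $t$.*

The labels on this instance are positive for all $\eta_t\le2$. The instance is fixed before the schedule, so the theorem also covers line searches and adaptive rules in this range.

The theorem has a consequence for reward-weighted regression (Dayan and Hinton, 1997; Peters and Schaal, 2007). Let arm $a$ return a Bernoulli reward $R$ with mean $r(a)$. Suppose that each round maximizes the population log-likelihood of the sampled arm with weight $f(R)$, where $0\le f(0)<f(1)$. This is exactly (1)–(2) with

$$\eta_t=\frac{f(1)-f(0)}{f(0)+(f(1)-f(0))J(\pi_t)}\in\Big[1-\frac{f(0)}{f(1)},\ \frac85\Big].$$

Hence every fixed weighting stays suboptimal forever once $K$ is large. This includes training only on successes, known as success conditioning (Russo, 2026). Its tabular version converges globally (Štrupl et al., 2022) and needs $O(\ln K/\epsilon)$ iterations on bandits (Brun and Sun, 2026).

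Softmax policy gradient can also fail with linear features (Mei et al., 2023), even for realizable rewards (Lin et al., 2025). The failure in Lin et al. (2025) occurs at every learning rate and depends on inner products between features. The iterates of (2) depend only on the span of the features, and they fail only above a critical step-size.

In a study of coverage collapse in post-training, Huang et al. (2026) note that linear rewards are exactly what makes the exponentially tilted target realizable. Theorem 2 quantifies the cost of replacing that target by its linearization.

### 3.2 MDP Setting

In an MDP, an optimal action can look bad until the states that follow it have been learned. Meanwhile its probability can fall to about $K^{-H}$. The square-root law then predicts a complexity of $K^{H/2}$.

**Theorem 3.** *Let $M:=H\ln K+1$.*

*(i) Suppose Assumption 1 holds and $\rho(s)\ge\rho_{\min}>0$ for all $s$. For every $\epsilon\in(0,1]$, `SPMA` with a suitable admissible constant step-size is $\epsilon$-optimal at an iteration*

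$$T\le\frac{420\,H^6M^2}{\epsilon^3\sqrt{\rho_{\min}}}\;K^{H/2}.$$

*(ii) Fix $K\ge3$ and $\alpha\in(0,1/2)$. There is $c>0$ such that, for every sufficiently large $H$, some MDP with four states, $d=3$ and uniform $\rho$ satisfies Assumption 1 and has*

$$J(\pi^*)-J(\pi_t)\ge cH\qquad\text{for all }t\le K^{\alpha H}$$

*under every admissible schedule. If also $\inf_t\eta_t\ge K^{-\alpha H}$, the inequality holds for all $t$.*

The benchmark (3) needs no condition on $\rho$. The next theorem gives the corresponding rate for `SPMA`.

**Theorem 4.** *Fix $K\ge3$ and $\gamma\in(0,1)$, and let $\epsilon$ be sufficiently small in terms of $K$ and $\gamma$ alone.*

*(i) There are an admissible constant step-size and a number of iterations $T\le(1/\epsilon)^{\frac12H\ln K+4}$ such that $\pi_T$ is $\epsilon$-optimal for every MDP satisfying Assumption 1 and every $\rho$.*

*(ii) There is an MDP satisfying Assumption 1, with $O(H\ln(1/\epsilon))$ states and features, on which no admissible schedule gives an $\epsilon$-optimal policy within $(1/\epsilon)^{\frac12(H-1)\ln K}$ iterations.*

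The upper bounds are proved in Appendix B and the lower bounds in Appendix C. For large $H$, the best worst-case rate of `SPMA` is thus roughly $T^{-2(1-\gamma)/\ln K}$, against $1/T$ for `NPG`. Both hard instances become linear MDPs after appending state indicators to the features, which leaves the policy class unchanged.

Li et al. (2021) prove an exponential lower bound for tabular softmax policy gradient, and we borrow their idea of making an optimal action temporarily unattractive. In their setting, the action recovers slowly because its gradient is small. Tabular `SPMA` does not have this difficulty, and Section 4 gives it a polynomial bound. The exponential complexity in Theorems 3 and 4 is therefore caused by the projection.

## 4 HANDLING GENERAL FUNCTION APPROXIMATION

The MDP upper bounds use Assumption 1 only through Lemma 1. We now allow any policy class and any fitting procedure.

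### 4.1 Theoretical Guarantee

**Assumption 2.** *Fitting error*: The policy $\pi_0$ is uniform, the policies $\pi_1,\dots,\pi_T$ have full support, and for all $t<T$,

$$\sum_sd_t(s)\,\mathrm{KL}\big(\hat\pi_t(\cdot|s)\,\|\,\pi_{t+1}(\cdot|s)\big)\le\epsilon_{\rm fit}.$$

The excess-risk and bias assumptions of Asad et al. (2025) imply this inequality with $\epsilon_{\rm fit}=\epsilon_{\rm stat}+\epsilon_{\rm bias}$.

**Theorem 5.** *Let Assumption 2 hold with a constant step-size $\eta\le1/(4H^2\sqrt T)$, and let $M=H\ln K+1$.*

*(i) If $\rho(s)\ge\rho_{\min}>0$ for all $s$, then*

$$J(\pi^*)-J(\pi_T)\le\frac M{\eta T}+14H^3T\sqrt{\frac{He^M\epsilon_{\rm fit}}{\rho_{\min}}}.$$

*(ii) For every $\rho$ and every $\lambda\ge1$,*

$$J(\pi^*)-J(\pi_T)\le\frac M{\eta T}+14H^3T\sqrt{e^{\lambda M}\epsilon_{\rm fit}}+24H^2\lambda\ln(eT)\,e^{-\lambda}.$$

The difficulty in part (ii) is that the fit says almost nothing about rarely visited states. Errors there can lower the values of earlier states, which can in turn make further states rare. The proof prevents this cascade by tracking a *certified* part of the suboptimality. This part never increases, and it is set to zero at a state once that state has accumulated too much fitting error.

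Two special cases are useful. In both, take $\eta=1/(4H^2\sqrt T)$.

**Tabular policies:** Here $\epsilon_{\rm fit}=0$. Letting $\lambda\to\infty$ gives suboptimality at most $4H^2M/\sqrt T$.

**Small fitting error:** Fix $K$ and $\gamma$, and put $b=\epsilon_{\rm fit}^{1/(M+6)}$. Choosing $T=\lceil b^{-2}\rceil$ and $\lambda=\ln(1/b)$ makes all three terms $\tilde O(b)$. Thus

$$J(\pi^*)-J(\pi_T)=\tilde O\big(\epsilon_{\rm fit}^{1/(H\ln K+7)}\big).$$

Appendix C.4 shows that Assumption 2 cannot yield an exponent larger than $1/((H-1)\ln K+1)$.

### 4.2 Comparison to Existing Guarantees

Theorem 3 of Asad et al. (2025) requires $\rho_{\min}>0$. It also involves a quantity $C_t$, the minimum over states of the probability of the greedy action times its gap, for which no lower bound is proved. That theorem states a linear rate when $C_t$ stays bounded away from zero. Theorem 5 is sublinear, but part (ii) involves neither $C_t$ nor $\rho_{\min}$. Our lower bounds are consistent with their theorem, because the bias is positive and $C_t$ is tiny on our instances.

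Guarantees for approximate `NPG` and policy mirror descent typically use concentrability coefficients (Agarwal et al., 2021; Yuan et al., 2023) or a gradient-dominance constant (Sherman et al., 2025). Theorem 5(ii) instead derives the coverage it needs from the update itself.

## 5 DISCUSSION

With compatible features, `SPMA` and `NPG` agree to first order in $\eta$, yet their worst-case iteration complexities are exponentially far apart. Labels proportional to $\pi_t\exp(\eta A_t)$, as in `MPO` (Abdolmaleki et al., 2018), keep the surrogate convex and recover (3). They require the mean advantage inside the exponential. As Section 3.1 shows, exponentiating a sampled binary reward does not help.

Our results are worst-case statements, and we have not optimized the constants or tested the effect on benchmarks. The lower bounds concern exact minimization of the surrogate. It remains open whether a fixed positive step-size of order $K^{-(1/2+o(1))H}\sqrt{\rho_{\min}}$ gives exact convergence in MDPs, in analogy with Theorem 1(i).

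---

# Supplementary Material

## Organization of the Appendix

- A: Bias and Multi-armed Bandit Proofs
- B: MDP Proofs
- C: Lower Bound Proofs

We write $x_+=\max\{x,0\}$ and $\operatorname{logit}q=\ln\frac q{1-q}$. We use the standard inequality

$$\sum_a\big(\sqrt{p(a)}-\sqrt{p'(a)}\big)^2\le\mathrm{KL}(p\|p'). \tag{4}$$

## A Bias and Multi-armed Bandit Proofs

**Proof of Lemma 1.** By Assumption 1, the policy $\tilde\pi\propto\pi_t\exp(\eta_tA_t)$ is log-linear, so it suffices to bound its loss. Fix a state and let $x=\eta_tA_t(s,a)$ with $a\sim\pi_t(\cdot|s)$. Then $|x|<1$ and $\mathbb Ex=0$. Applying $\ln y\le y-1$ twice,

$$\begin{aligned}
\mathrm{KL}(\hat\pi_t\|\tilde\pi)&=\mathbb E\Big[(1+x)\ln\frac{1+x}{e^x}\Big]+\ln\mathbb Ee^x\\
&\le\mathbb E\Big[(1+x)\ln\frac{1+x}{e^x}+e^x-1-x\Big]\le\mathbb E\,\frac{(e^x-1-x)^2}{e^x}.
\end{aligned}$$

Since $0\le e^x-1-x\le\frac12x^2\max\{1,e^x\}$, the last integrand is at most $e^{|x|}x^4/4\le x^4$. Averaging over $s\sim d_t$ completes the proof. ∎

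**Proof of Theorem 1.** Let $a^*$ be an optimal arm, $\Delta(a)=r(a^*)-r(a)$ and $\delta_t=\langle\pi_t,\Delta\rangle$. Then $A_t=\delta_t-\Delta$.

We first recall the usual monotonicity argument (Dayan and Hinton, 1997; Vaswani et al., 2021):

$$0\le\ell_t(\theta_t)-\ell_t(\theta_{t+1})=\sum_a\hat\pi_t\ln\frac{\pi_{t+1}}{\pi_t}\le\sum_a\hat\pi_t\Big(\frac{\pi_{t+1}}{\pi_t}-1\Big)=\eta_t(\delta_t-\delta_{t+1}).$$

Thus $\delta_t$ is non-increasing.

*Part (i).* Operations on vectors below are coordinatewise. Define

$$\Gamma_t=\prod_{j<t}\sqrt{1+\eta\delta_j},\qquad v_t=\frac{\sqrt{\pi_t}}{\Gamma_t},\qquad n_t=\|\Delta^2v_t\|_2.$$

By Jensen's inequality, $\mathbb E_{\pi_t}A_t^4\le\delta_t^4+\mathbb E_{\pi_t}\Delta^4\le2\Gamma_t^2n_t^2$. Lemma 1 and (4) therefore give

$$v_{t+1}=m_tv_t+e_t,\qquad m_t=\sqrt{1-\frac{\eta\Delta}{1+\eta\delta_t}}\le e^{-\eta\Delta/4},\qquad\|e_t\|_2\le\sqrt2\,\eta^2n_t. \tag{5}$$

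Let $k_j=\max_{x\in[0,1]}x^2e^{-\eta jx/4}$. Then $k_0=1$ and $k_j\le\min\{1,9/(\eta j)^2\}$ for $j\ge1$. Hence

$$\eta\sum_{j\ge0}k_j\le\eta+\int_0^\infty\min\{1,9/x^2\}\,dx\le7.$$

Unrolling (5) and using $\|v_0\|_2=1$,

$$n_t\le k_t+\sqrt2\,\eta^2\sum_{j<t}k_{t-1-j}\,n_j.$$

So $S:=\eta\sum_{t<T}n_t$ satisfies $S\le7+10\eta S$. As $\eta\le1/20$, we get $S\le14$ for every $T$. Since $m_t(a^*)=1$,

$$\frac1{\Gamma_T}\ge v_T(a^*)\ge\frac1{\sqrt K}-\sqrt2\,\eta S\ge\frac1{\sqrt K}-20\eta\ge\frac1{2\sqrt K}.$$

It follows that $\frac12\eta T\delta_T\le\sum_{t<T}\ln(1+\eta\delta_t)=\ln\Gamma_T^2\le\ln(4K)$.

*Part (ii).* Set $b_0=K^{-1/2}$, $b_{t+1}=b_t+\epsilon^2b_t^2/36$ and $\eta_t=\epsilon\min\{b_t,1\}/6$. Suppose $\delta_T>\epsilon$, so that $\delta_t>\epsilon$ for all $t\le T$. For $u_t=\sqrt{\pi_t(a^*)}$, Lemma 1 and (4) give

$$u_{t+1}\ge u_t\sqrt{1+\eta_t\epsilon}-\eta_t^2\ge u_t(1+\eta_t\epsilon/3)-\eta_t^2.$$

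By induction, $b_t\le u_t\le1$ for $t\le T$. Therefore $1/b_{t+1}\le1/b_t-\epsilon^2/72$ for $t<T$. This gives $1\le\sqrt K-T\epsilon^2/72$, so $T<72\sqrt K/\epsilon^2$. ∎

## B MDP Proofs

Sections B.1–B.3 use the hypotheses of Theorem 5. These imply

$$\eta H\le\frac1{4H},\qquad T\eta^2H^2\le\frac1{4H}.$$

Let $P$ be the transition operator of $\pi^*$, and let $a^*$ denote the action of $\pi^*$ in the state under consideration. Put $\delta_t=V^{\pi^*}-V_t$ and $A_t^*(s)=A_t(s,a^*)$. The Bellman equations give $A_t^*=\delta_t-\gamma P\delta_t$.

### B.1 Effect of One Projection

A projection can reduce the probability of $a^*$, and it can reduce values. We measure these two effects by

$$\xi_t(s)=\Big(1-\sqrt{\pi_{t+1}(a^*|s)/\hat\pi_t(a^*|s)}\Big)_+,\qquad D_t(s)=\big(V_t(s)-V_{t+1}(s)\big)_+.$$

Write $\|f\|_t^2=\sum_sd_t(s)f(s)^2$.

**Lemma 2.** *For $t<T$,*

$$\big\|\sqrt{\pi_t(a^*|\cdot)}\,\xi_t\big\|_t\le\sqrt{2\epsilon_{\rm fit}},\qquad \|D_t\|_t\le2H^2\sqrt{\epsilon_{\rm fit}}.$$

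**Proof.** Let $\mathrm{KL}_t(s)$ be the divergence at $s$ in Assumption 2. Since $\pi_t\le2\hat\pi_t$, (4) gives $\pi_t(a^*|s)\xi_t(s)^2\le2\,\mathrm{KL}_t(s)$. This proves the first bound.

For the second, $\sum_a\hat\pi_tA_t=\eta\sum_a\pi_tA_t^2\ge0$ in every state, so $V^{\hat\pi_t}\ge V_t$. Let $\hat P$ and $P_t$ be the transition operators of $\hat\pi_t$ and $\pi_t$. The performance difference lemma (Kakade and Langford, 2002) and Pinsker's inequality give

$$V^{\hat\pi_t}-V_{t+1}=\sum_{h\ge0}(\gamma\hat P)^h\langle\hat\pi_t-\pi_{t+1},Q_{t+1}\rangle\le H\sum_{h\ge0}(\gamma\hat P)^h\sqrt{\mathrm{KL}_t/2}.$$

The right side is non-negative, so it also bounds $D_t$. Entrywise, $\hat P\le(1+\eta H)P_t$ and $\gamma d_tP_t\le d_t$. By Jensen's inequality,

$$\|\gamma\hat Pf\|_t^2\le\gamma(1+\eta H)\|f\|_t^2\le\Big(1-\frac3{8H}\Big)^2\|f\|_t^2.$$

Summing the geometric series gives $\|D_t\|_t\le\frac83H^2\sqrt{\epsilon_{\rm fit}/2}\le2H^2\sqrt{\epsilon_{\rm fit}}$. ∎

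### B.2 The Certified Gap

Define the increasing sets of *corrupted* states

$$B_t=\Big\{s:\sum_{u<t}\xi_u(s)>\frac1{8H}\Big\}.$$

Let $g_0=\delta_0$. For $1\le t\le T$, let $g_t$ be the unique solution of

$$g_t=\mathbf 1_{B_t^c}\cdot\min\big\{g_{t-1},\ (A_t^*+\gamma Pg_t)_+\big\}. \tag{6}$$

It exists because the right side is a $\gamma$-contraction of $g_t$ in the sup norm. We have $0\le g_t\le g_{t-1}\le H$.

Let $\tau(s)$ be the first $t\le T$ with $g_t(s)=0$, or $\infty$ if there is none. Whenever $t\le T$ and $t<\tau(s)$,

$$s\notin B_t\quad\text{and}\quad A_t^*(s)\ge g_t(s)-\gamma Pg_t(s). \tag{7}$$

Finally, put $G_t=\eta\sum_{u<t}g_u$ and $L_t=M/H-G_t+\gamma PG_t$. The next lemma adapts the log-probability potential of Agarwal et al. (2021) to $g_t$.

**Lemma 3.** *For all $t\le T$:*

*(a) If $t<\tau(s)$, then $\pi_t(a^*|s)\ge e^{-L_t(s)}$.*

*(b) $0\le L_t\le M$ and $\sum_{h\ge0}\gamma^hP^hL_t\le M$.*

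*(c) If $t<T$, then $\eta g_t\le M/(t+1)$. In particular, $g_T\le M/(\eta T)$.*

**Proof.** Let $t<\tau(s)$ and $u<t$. Since $s\notin B_t$, we have $\xi_u(s)\le1/8$, so $2\ln(1-\xi_u(s))\ge-4\xi_u(s)$. We also use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, as in Cesa-Bianchi et al. (2007). Together these give

$$\ln\frac{\pi_{u+1}(a^*|s)}{\pi_u(a^*|s)}\ge\eta A_u^*(s)-\eta^2H^2-4\xi_u(s).$$

Summing over $u<t$ and applying (7),

$$-\ln\pi_t(a^*|s)\le\ln K+\frac3{4H}-G_t(s)+\gamma PG_t(s)=L_t(s)-\frac1{4H}.$$

This proves (a). It also shows that $L_t(s)\ge1/(4H)$ for $t<\tau(s)$.

Now let $t\ge\tau(s)$. If $\tau(s)=0$, then $G_t(s)=0$ and $L_t(s)\ge0$. Otherwise $G_t(s)\le G_{\tau(s)-1}(s)+\eta H$. Since $PG_t$ is non-decreasing in $t$, we get $L_t(s)\ge L_{\tau(s)-1}(s)-\eta H\ge0$.

Thus $L_t\ge0$ everywhere. This says $G_t\le M/H+\gamma PG_t$, and so $0\le G_t\le M$. Hence $L_t\le M/H+\gamma M=M$, and telescoping gives $\sum_h\gamma^hP^hL_t=M-G_t\le M$. This proves (b).

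Part (c) follows from $(t+1)\eta g_t\le G_{t+1}\le M$ and $g_T\le g_{T-1}$. ∎

It remains to control the uncertified part $e_t:=\delta_t-g_t$. Let $\bar e_t=\max_{u\le t}e_u$. Since $e_0=0$, we have $0\le\bar e_t\le H$.

**Lemma 4.** *For every state $s$ and $t\le T$, with $t'=\min\{t,\tau(s)\}$,*

$$\bar e_t(s)\le\sum_{u<t}D_u(s)+8H^2\sum_{u<t'}\xi_u(s)+\gamma P\bar e_{t'}(s).$$

**Proof.** If $s\in B_{t'}$, the middle term exceeds $H$ and the claim holds. Suppose $s\notin B_{t'}$.

For $1\le v\le t'$, (6) gives $g_v(s)\ge\min\{g_{v-1}(s),A_v^*(s)+\gamma Pg_v(s)\}$. Since $\delta_v\le\delta_{v-1}+D_{v-1}$ and $\delta_v-A_v^*=\gamma P\delta_v$,

$$e_v(s)\le\max\big\{e_{v-1}(s)+D_{v-1}(s),\ \gamma Pe_v(s)\big\}.$$

For $t'<v\le t$, we have $g_v(s)=g_{v-1}(s)=0$, so $e_v(s)\le e_{v-1}(s)+D_{v-1}(s)$.

Induction on $v$ now gives $e_v(s)\le\sum_{u<v}D_u(s)+\gamma P\bar e_{t'}(s)$ for all $v\le t$. ∎

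### B.3 Proof of Theorem 5

Let $s_0\sim\rho,s_1,\dots$ be the state sequence under $\pi^*$. For $\lambda\ge1$, define the stopping time

$$\sigma_\lambda=\inf\Big\{h\ge0:\ \max_{u\le T}\sum_{k\le h}L_u(s_k)>\lambda M\Big\}.$$

**Lemma 5.** $\mathbb E\gamma^{\sigma_\lambda}\le24H\lambda\ln(eT)\,e^{-\lambda}$.

**Proof.** Let $N$ be an independent lifetime with $\Pr(N>h)=\gamma^h$, and put $Z_u=\sum_{k<N}L_u(s_k)$. Since $L_u\ge0$,

$$\mathbb E\gamma^{\sigma_\lambda}=\Pr\big(\max_uZ_u>\lambda M\big).$$

We first bound the tail of a single $Z_u$, by a version of the lemma of Khas'minskii (1959). For $z\ge0$, let $\zeta$ be the first $h$ with $\sum_{k\le h}L_u(s_k)>z$. The strong Markov property and Lemma 3(b) give

$$F(z):=\mathbb E(Z_u-z)_+\le\mathbb E\sum_{k\ge\zeta}\gamma^kL_u(s_k)\le M\,\mathbb E\gamma^\zeta=M\Pr(Z_u>z).$$

The function $F$ is Lipschitz, with $F'(z)=-\Pr(Z_u>z)$ almost everywhere and $F(0)\le M$. Hence $F(z)\le Me^{-z/M}$. Markov's inequality gives $\Pr(Z_u>z+M)\le e^{-z/M}$. Thus $\Pr(Z_u>z)\le e^{1-z/M}$ for all $z\ge0$.

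To handle the maximum, put $n=\lceil H\lambda\rceil$ and $\mathsf h_u=\sum_{j=1}^u1/j$. Lemma 3(c) gives $L_v\le L_u+M(\mathsf h_v-\mathsf h_u)$ for $u\le v\le T$. Group the indices $0,\dots,T$ by the value of $\lfloor n\mathsf h_u\rfloor$. There are at most $1+n\ln(eT)\le3H\lambda\ln(eT)$ groups.

If $u$ is the first index in the group of $v$ and $N\le n$, then $Z_v\le Z_u+M$. A union bound gives

$$\Pr\big(\max_vZ_v>\lambda M\big)\le\gamma^n+3H\lambda\ln(eT)\,e^{2-\lambda}.$$

The claim follows from $\gamma^n\le e^{-\lambda}$ and $1+3e^2\le24$. ∎

**Proof of Theorem 5.** By Lemma 3(c),

$$J(\pi^*)-J(\pi_T)\le \frac M{\eta T}+\mathbb E\bar e_T(s_0).$$

Set $t_0=T$ and $t_{h+1}=\min\{t_h,\tau(s_h)\}$, so that $t_{h+1}$ is determined by $s_0,\dots,s_h$. Iterating Lemma 4 up to any stopping time $\sigma$ gives

$$\mathbb E\bar e_T(s_0)\le\mathbb E\sum_{h<\sigma}\gamma^h\Big[\sum_{u<t_h}D_u(s_h)+8H^2\sum_{u<t_{h+1}}\xi_u(s_h)\Big]+H\,\mathbb E\gamma^\sigma. \tag{8}$$

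*Part (i).* Take $\sigma=\infty$. We have $d_u(s)\ge\rho_{\min}/H$ for all $s$. For $u<\tau(s)$, Lemma 3 gives $\pi_u(a^*|s)\ge e^{-M}$. By Lemma 2, the bracket in (8) is at most

$$(2+8\sqrt2)H^2T\sqrt{He^M\epsilon_{\rm fit}/\rho_{\min}}.$$

Summing over $h$ contributes a factor $H$, and $2+8\sqrt2\le14$.

*Part (ii).* Take $\sigma=\sigma_\lambda$, and let $\Lambda_{u,h}=\prod_{k<h}\pi_u(a^*|s_k)$. For $f\ge0$, the quantity $\mathbb E[\Lambda_{u,h}f(s_h)^2]$ equals the expectation of $f(s_h)^2$ under $\pi_u$, restricted to trajectories whose first $h$ actions agree with $\pi^*$. Hence $\mathbb E\sum_h\gamma^h\Lambda_{u,h}f(s_h)^2\le H\|f\|_u^2$. By Cauchy–Schwarz,

$$\mathbb E\sum_h\gamma^h\sqrt{\Lambda_{u,h}}\,f(s_h)\le H\|f\|_u. \tag{9}$$

Suppose $h<\sigma$. Lemma 3 shows that $u<t_h$ implies $\Lambda_{u,h}\ge e^{-\lambda M}$. It also shows that $u<t_{h+1}$ implies $\Lambda_{u,h}\,\pi_u(a^*|s_h)\ge e^{-\lambda M}$. So the bracket in (8) is at most

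$$e^{\lambda M/2}\sum_{u<T}\sqrt{\Lambda_{u,h}}\,\Big(D_u(s_h)+8H^2\sqrt{\pi_u(a^*|s_h)}\,\xi_u(s_h)\Big).$$

By (9) and Lemma 2, the first term of (8) is at most $14H^3T\sqrt{e^{\lambda M}\epsilon_{\rm fit}}$. Lemma 5 bounds the second term. ∎

### B.4 Upper Bounds with Compatible Features

By Lemma 1, Assumption 2 holds with $\sqrt{\epsilon_{\rm fit}}=\eta^2H^2$.

**Proof of Theorem 3(i).** Choose

$$\eta=\frac{\epsilon^2\sqrt{\rho_{\min}}\,K^{-H/2}}{140H^6M},\qquad T=\Big\lceil\frac{2M}{\eta\epsilon}\Big\rceil\le\frac{3M}{\eta\epsilon}.$$

Then $16H^4\eta^2T\le48/140<1$, so Theorem 5(i) applies. Its first term is at most $\epsilon/2$. Since $e^M=eK^H$, its second term is at most $42\sqrt e\,\epsilon/140\le\epsilon/2$. ∎

**Proof of Theorem 4(i).** Choose

$$e^{-\lambda}=\frac{\epsilon}{\ln^3(1/\epsilon)},\qquad\eta=\frac{\epsilon^2e^{-\lambda M/2}}{168H^5M},\qquad T=\Big\lceil\frac{3M}{\eta\epsilon}\Big\rceil\le\frac{4M}{\eta\epsilon}.$$

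Then $16H^4\eta^2T\le64/168<1$, so Theorem 5(ii) applies. Its first two terms are each at most $\epsilon/3$. For fixed $K$ and $\gamma$, both $\lambda$ and $\ln T$ are $O(\ln(1/\epsilon))$, so the third term is $o(\epsilon)$. Finally, $T=\tilde O(\epsilon^{-3-M/2})$, and $3+M/2=\frac12H\ln K+\frac72$. ∎

## C Lower Bound Proofs

### C.1 The Trap

All three instances share one mechanism. At a *probe* state, each action has a type $i\in\{-1,0,1\}$. The types are split as evenly as possible, so each has initial probability at least $1/5$. At a *target* state, action 1 is marked.

The first two feature coordinates equal $(i,\kappa i^2)$ at the probe, $(0,\mathbf 1[a=1])$ at the target, and zero elsewhere. All other coordinates vanish at these two states. Up to state-dependent constants, the action values will be

$$Q_t(i)=i/8+\kappa w_ti^2\ \text{ at the probe},\qquad w_t\mathbf 1[a=1]\ \text{ at the target},$$

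for some scalar $w_t$.

Let $p_t$ be the law of the type, $q_t$ the probability of the marked action, and $\omega_t=d_t(\text{target})/d_t(\text{probe})$. The labels satisfy

$$\hat p_t(i)=p_t(i)\big(1+\eta_t(Q_t(i)-\langle p_t,Q_t\rangle)\big),\qquad\hat q_t=q_t\big(1+\eta_t(1-q_t)w_t\big). \tag{10}$$

Let $z_t$ be the increment of the second coordinate of $\theta_t$. Define the curvature $\mathrm{cv}(p)=\frac12\ln p(-1)+\frac12\ln p(1)-\ln p(0)$. The log-linear form gives

$$\mathrm{cv}(p_{t+1})-\mathrm{cv}(p_t)=\kappa z_t,\qquad\operatorname{logit}q_{t+1}-\operatorname{logit}q_t=z_t. \tag{11}$$

The first-order conditions for (2) say that $\pi_{t+1}$ and $\hat\pi_t$ have the same $d_t$-weighted feature means. For the first two coordinates, this means that for some $\nu_t\in\mathbb R$,

$$p_{t+1}=\hat p_t+\nu_t\,(\tfrac12,-1,\tfrac12),\qquad q_{t+1}=\hat q_t-\kappa\nu_t/\omega_t. \tag{12}$$

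We track the potential

$$R_t:=\frac{\omega_t\,q_t}{(1-q_t)\,\kappa^2\min_ip_t(i)}.$$

**Lemma 6.** *Suppose (10)–(12) hold. Let $W\ge1$ and $0<\kappa\le1/(300W)$. Assume that, for all $t$,*

$$\eta_t\le2,\qquad|w_t|\le W,\qquad\eta_t|w_t|\le\tfrac12,\qquad\omega_{t+1}\le e^{W\eta_t}\omega_t.$$

*(a) If $w_t\le0$ and $q_t\le1/2$, then $z_t\le\eta_tw_t$.*

*(b) $p_{t+1}(i)\ge e^{-3\eta_t}p_t(i)$ for every $i$.*

*(c) If $R_{t_0}\le1/24$, then $R_t\le1/8$ for $t_0\le t\le t_0+10^{-4}/(W^2\kappa)$. If also $\inf_t\eta_t\ge7200W\kappa$, then $R_t\le1/8$ for all $t\ge t_0$.*

**Proof.** Drop the index $t$, and write $p',q'$ for the next iterates. The increments that would fit the probe and the target separately are

$$z_p=\frac{\mathrm{cv}(\hat p)-\mathrm{cv}(p)}\kappa,\qquad z_q=\operatorname{logit}\hat q-\operatorname{logit}q=\ln\frac{1+\eta(1-q)w}{1-\eta qw}.$$

*Step 1: bounds on $z_p$.* Put $f_i=\hat p(i)/p(i)$. The values $Q(i)$ have range $1/4$, so $|f_i-1|\le\eta/4\le1/2$. Hence $|\ln f_i|\le\eta/2$, $|1/f_0-1|\le\eta/2$ and $\kappa|z_p|\le\eta$.

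Let $\bar f=(f_1+f_{-1})/2=f_0+\eta\kappa w$. Then $f_{\pm1}=\bar f\pm\eta/8$ and $\bar f\le3/2$. Therefore

$$\kappa z_p=\ln\frac{\bar f}{f_0}+\frac12\ln\Big(1-\frac{\eta^2}{64\bar f^2}\Big)\le\eta\kappa w+\frac{\eta^2\kappa W}2-\frac{\eta^2}{288}.$$

Since $\kappa W\le1/300$,

$$z_p\le\eta w-\frac{\eta^2}{600\kappa}. \tag{13}$$

*Step 2: bounds on $z_q$.* The numerator and denominator in $z_q$ lie in $[1/2,3/2]$ and differ by $\eta w$. So $z_q=\eta w/m$, where $m$ is their logarithmic mean. This mean lies between $1/2$ and their arithmetic mean $1+\eta w(1/2-q)$. Thus $|z_q|\le2\eta W$. Moreover, $z_q\le\eta w$ if $w\le0$ and $q\le1/2$.

*Step 3: $z$ lies between $z_p$ and $z_q$.* By (11),

$$\kappa(z-z_p)=\frac12\ln\frac{p'(-1)}{\hat p(-1)}+\frac12\ln\frac{p'(1)}{\hat p(1)}+\ln\frac{\hat p(0)}{p'(0)},\qquad z_q-z=\operatorname{logit}\hat q-\operatorname{logit}q'. \tag{14}$$

By (12), each of the three logarithms has the sign of $\nu$, and so does $z_q-z$. Hence $z$ lies between $z_p$ and $z_q$. Together with Steps 1 and 2, this proves (a).

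The common sign also gives $|\ln(p'(i)/\hat p(i))|\le2\kappa|z-z_p|\le2\kappa(|z_p|+|z_q|)$. Thus

$$\Big|\ln\frac{p'(i)}{p(i)}\Big|\le\frac\eta2+2\eta+4\kappa W\eta\le3\eta,$$

which proves (b).

*Step 4: the probe dominates when $R\le1/8$.* If $\nu\le0$, then $z\le z_p$. Suppose $\nu>0$, and put $x=\nu/\min_i\hat p(i)$. Using (12), $\hat q\le3q/2$ and $\hat p\ge p/2$,

$$x=\frac{\omega\hat q\,(1-q'/\hat q)}{\kappa\min_i\hat p(i)}\le\frac{3\kappa}8\Big(1-\frac{q'}{\hat q}\Big)\le\frac12.$$

Then (14) gives

$$\kappa(z-z_p)\le\frac x2-\ln(1-x)\le\frac{5x}2\le\kappa\ln\frac{\hat q}{q'}\le\kappa(z_q-z).$$

So $z\le(z_p+z_q)/2$. In both cases, (13) and Step 2 yield $z\le2\eta W-\eta^2/(1200\kappa)$.

Combining this with (b) and the bound on $\omega_{t+1}$, whenever $R_t\le1/8$ we have

$$\ln\frac{R_{t+1}}{R_t}\le6W\eta_t-\frac{\eta_t^2}{1200\kappa}.$$

The right side is at most $10800W^2\kappa$ for every $\eta_t$. It is non-positive when $\eta_t\ge7200W\kappa$. Since $1.08<\ln3$, part (c) follows by induction. ∎

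### C.2 Bandits

**Proof of Theorem 2.** The arms are pairs $(i,k)\in\{-1,0,1\}\times\{1,\dots,K/3\}$. Put $\kappa=15/\sqrt K$ and

$$X(i,k)=\big(i,\ \kappa i^2+\mathbf 1[k=1]\big),\qquad r=\frac34+\frac{X_1}8+\frac{X_2}{16}.$$

For large $K$, we have $\kappa\le1/300$ and the rewards lie in $[5/8,1]$. Assumption 1 holds by construction.

Here the component $i$ acts as the probe and the component $k$ as the target. They are independent under every log-linear policy, and the reward is a function of $i$ plus a function of $k$. Let $p_t$ be the law of $i$ and $q_t=\Pr(k=1)$. Then the marginals of $\hat\pi_t$ satisfy (10) with $w_t=1/16$. The log-linear form gives (11), and matching feature means gives (12) with $\omega_t=1$.

Lemma 6 applies with $W=1$. For large $K$,

$$R_0=\frac9{(K-3)\kappa^2}\le\frac1{24}.$$

Hence $R_t\le1/8$ for $t\le10^{-4}/\kappa$, and for all $t$ if $\inf_t\eta_t\ge7200\kappa$. At these times $q_t\le1/2$. Every arm with $k\ne1$ has gap at least $1/16$, so the suboptimality is at least $1/32$. ∎

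### C.3 Four States with a Uniform Initial Distribution

**Proof of Theorem 3(ii).** For $\beta\in(1/2,1)$, define

$$\varphi(y)=\frac{\beta-y}{y(1-y)}=\frac\beta y-\frac{1-\beta}{1-y},\qquad I=\int_{1/K}^\beta\varphi(y)\,dy=\beta\ln(\beta K)+(1-\beta)\ln\frac{1-\beta}{1-1/K}.$$

Since $I\to\ln K$ as $\beta\to1$, we can fix $\beta$ with $I>2\alpha\ln K$. Put

$$\kappa=50\Big(\frac K{1-\beta}\Big)^{9/2}e^{-\gamma HI/2}.$$

For large $H$, we have $\kappa\le1/(300H)$.

*The instance.* The states are the probe, the target, and two absorbing states called *learn* and *safe*.

- At *learn*, the reward is $\frac12\mathbf 1[a=1]$ and the third feature is $\mathbf 1[a=1]$. The third feature vanishes elsewhere.
- At *safe*, every action has reward $\beta/2$.
- The reward is $1/2+i/8$ at the probe and $0$ at the target. From either state, the process moves to *learn* with probability $X_2(s,a)$, and to *safe* otherwise.

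Let $y_t=\pi_t(1|\text{learn})$. The action values have the form in Section C.1, with

$$w_t=\frac{\gamma H}2(y_t-\beta).$$

At *learn* they equal $X_3/2$ plus a constant. The same formulas hold for every policy, so Assumption 1 is satisfied. The probe and the target are visited only at time zero, so $\omega_t=1$. Lemma 6 therefore applies with $W=H$.

The third coordinate fits the labels at *learn* exactly. Hence $y_0=1/K$ and

$$y_{t+1}=y_t+\frac{\eta_t}2y_t(1-y_t).$$

*Entering the trap.* Let $t_0$ be the first time with $y_t\ge\beta$, possibly infinite. Before $t_0$ we have $w_t<0$. By Lemma 6(a) and induction, $q_t\le1/K$ for all $t\le t_0$.

Suppose $t_0<\infty$. Since $\varphi$ is decreasing and non-negative on $(0,\beta]$,

$$\operatorname{logit}q_{t_0}\le\sum_{t<t_0}\eta_tw_t=-\gamma H\sum_{t<t_0}(y_{t+1}-y_t)\,\varphi(y_t)\le-\gamma HI.$$

Each step increases $\operatorname{logit}y_t$ by at least $\eta_t/3$, and $y_{t_0-1}<\beta$. Therefore $\sum_{t<t_0}\eta_t\le1+3\ln(K/(1-\beta))$. Lemma 6(b) gives

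$$\min_ip_{t_0}(i)\ge\frac{e^{-3}}5\Big(\frac{1-\beta}K\Big)^9,\qquad\text{so}\qquad R_{t_0}\le\frac{5e^3}{2500}\le\frac1{24}.$$

*Remaining in the trap.* Since $\omega_t=1$, the bound $R_t\le1/8$ implies $q_t\le1/2$. By Lemma 6(c), whether or not $t_0$ is finite, $q_t\le1/2$ for all $t\le10^{-4}/(H^2\kappa)$. The same holds for all $t$ if $\inf_t\eta_t\ge7200H\kappa$.

Since $I>2\alpha\ln K$ and $\gamma H=H-1$, for large $H$ we have

$$\frac{10^{-4}}{H^2\kappa}\ge K^{\alpha H},\qquad 7200H\kappa\le K^{-\alpha H}.$$

Finally, when $q_t\le1/2$, the suboptimality at the target is at least $\gamma H(1-\beta)/4$. Hence $J(\pi^*)-J(\pi_t)\ge(H-1)(1-\beta)/16$. ∎

### C.4 Arbitrary Initial Distributions

**Proof of Theorem 4(ii).** We place the target at the end of a chain, a standard device for poor coverage (Kakade and Langford, 2002). Let $n$ be the largest integer with $\gamma^n>8\epsilon$, and put $\kappa=8(\gamma/K)^{n/2}$. For small $\epsilon$, we have $n\ge2$ and $\kappa\le1/(300n)$.

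*The instance.* The states are the probe, a chain $c_0,\dots,c_{n-1}$, the target $c_n$, and an absorbing sink with zero reward. The distribution $\rho$ is uniform on the probe and $c_0$.

- At $c_h$ with $h<n$, rewards are zero. Action 1 leads to $c_{h+1}$ and all other actions lead to the sink. Each such state has its own feature coordinate $\mathbf 1[a=1]$.
- The reward is $1/2+i/8+\kappa i^2/2$ at the probe and $\frac12\mathbf 1[a=1]$ at the target. Both states lead to the sink.

Assumption 1 holds, with

$$w_t=\frac12,\qquad \omega_t=\gamma^n\prod_{h<n}\pi_t(1|c_h).$$

At the chain states, the labels are fitted exactly and the advantages are at most $1/2$. Thus $\omega_{t+1}\le e^{n\eta_t}\omega_t$, and Lemma 6 applies with $W=n$.

*The bound.* Initially,

$$R_0\le\frac{5(\gamma/K)^n}{(K-1)\kappa^2}\le\frac1{24}.$$

For $t\le10^{-4}/(n^2\kappa)$, Lemma 6(c) and $\min_ip_t(i)\le1/3$ give $\omega_tq_t\le\kappa^2/24\le\gamma^n/2$. Now $V_t(c_0)=\omega_tq_t/2$, while $V^{\pi^*}(c_0)=\gamma^n/2$. At these times, therefore,

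$$J(\pi^*)-J(\pi_t)\ge\gamma^n/8>\epsilon.$$

We have $\gamma^{n+1}\le8\epsilon$ and $1/\ln(1/\gamma)\ge H-1$. Hence

$$(K/\gamma)^{(n+1)/2}\ge(8\epsilon)^{-\frac12-\frac12(H-1)\ln K}.$$

Since $n=O(H\ln(1/\epsilon))$, the extra factor $\epsilon^{-1/2}$ absorbs $n^2$ and all constants. So $10^{-4}/(n^2\kappa)\ge(1/\epsilon)^{\frac12(H-1)\ln K}$ for small $\epsilon$. ∎

**The exponent in Section 4.1.** Take the same chain, of arbitrary length $n$, with $\rho$ concentrated on $c_0$. Let every $\pi_t$ be uniform. Then $d_t(c_h)\le(\gamma/K)^h$ and $|A_t(c_h,\cdot)|\le\frac12(\gamma/K)^{n-h}$ for $h\le n$.

The KL divergence is at most the $\chi^2$ divergence, which here equals $\eta^2\mathbb E_{\pi_t}A_t^2$. Summing over $h$ shows that Assumption 2 holds with $\epsilon_{\rm fit}=(\gamma/K)^n$, for every $T$ and every admissible $\eta$. The suboptimality is at least

$$\frac{\gamma^n}4=\frac14\,\epsilon_{\rm fit}^{\ln(1/\gamma)/\ln(K/\gamma)}\ge\frac14\,\epsilon_{\rm fit}^{1/((H-1)\ln K+1)}.$$

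Letting $n\to\infty$ rules out any larger exponent. ∎
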